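# Tight Bounds on Gradient Growth in Convex Split Learning: Sequential and Federated

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent generalization bounds for Sequential Split Learning (SSL) and Split Federated Learning (SFL) replace the Lipschitz constant by the largest global gradient met during training, which is then treated as a constant. We determine how large the expected squared gradient can become, up to absolute factors and over an unlimited number of rounds. The setting has convex $\beta$-smooth losses, gradient variance $\sigma^2$, heterogeneity $\zeta^2$, $M\ge2$ equally weighted clients, and step sizes at most $1/\beta$. Let $G$ bound $\sigma$, $\zeta$ and the initial gradient norm. For $K$ local steps of constant size $\eta$, put $\rho=\eta(K\zeta+\sqrt K\sigma)$. The worst case is

$$G^2+\min\{M\zeta^2,\beta^2\rho^2\}\ \text{ for SSL},\qquad G^2+\beta G\rho+(1-q)\beta\eta KG^2\ \text{ for SFL},$$

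where SFL activates a fraction $q$ of the clients and leaves the remaining weight on the previous model. The formulas for SSL and for $q=1$ extend to square-root and harmonic step-size decay. In particular, SFL with $q\le1/2$ can multiply the squared gradient by order $\beta\eta K$ even when all clients are identical and noiseless.

## 1 Introduction

Split Learning divides a model between clients and a server. In SSL the clients take turns, each continuing from its predecessor's model (Gupta & Raskar, 2018). In SFL they work in parallel and their models are averaged (Thapa et al., 2022).

The paper *Stability and Generalization of Split Learning: Sequential and Federated*, cited below as [SL], studies both protocols without a Lipschitz assumption. Its convex stability and generalization bounds are proportional to

$$A_\star=\sigma^2+\zeta^2+\sup_t\|\nabla R_S(\omega^{(t)})\|^2,$$

where $R_S$ is the empirical risk and $\omega^{(t)}$ is the model after $t$ rounds. Its corollaries and its comparison of the protocols treat $A_\star$ as a constant. However, $A_\star$ depends on the trajectory. Gradient descent with steps at most $1/\beta$ never increases the gradient norm of a convex $\beta$-smooth function, but neither protocol has this property.

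We ask how far such bounds can be improved by replacing $A_\star$ with quantities known before training. Our examples show that $A_\star$ can exceed its initial value by an arbitrarily large factor. Our upper bounds show that, in mean square, these examples are the worst possible.

The two protocols create large gradients in different ways. In SSL, the last client can move in a direction that every other client penalizes. In SFL, every local model can have a small gradient while their average has a large one.

**Our Contributions.** All results assume convex smooth losses, bounded variance and heterogeneity, and steps at most $1/\beta$.

- *A tight bound for SSL.* The growth is quadratic in client drift until it saturates at $M\zeta^2$, whatever the number of active clients. This holds for a class of schedules that includes constant, square-root and harmonic steps (Theorem 4.1).
- *Tight bounds for SFL.* With full participation and non-increasing steps, the growth is linear in drift and does not saturate (Theorem 4.2). For constant steps we determine it at every participation rate (Theorem 4.3).
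- *A replacement for the drift lemma.* The local gradient estimate in Lemma D.4 of [SL] fails for SSL by an unbounded factor. Corollary 4.1 gives a valid estimate that does not depend on the number of rounds.

Table 1: Order of the worst-case $\sup_t\mathbb E\|\nabla R_S(\omega^{(t)})\|^2/G^2$. Here $K\ge2$, the numbers $\beta$ and $k_0$ are fixed, and the first step is at most $1/\beta$.

| Step size | SSL, $\zeta=G$ | SFL ($q=1$), $\zeta=G$ | SSL, $\zeta=0,\sigma=G$ | SFL ($q=1$), $\zeta=0,\sigma=G$ |
|---|---|---|---|---|
| $1/\beta$ | $\min\{M,K^2\}$ | $K$ | $1$ | $\sqrt K$ |
| $(tK+k+k_0)^{-1/2}$ | $\min\{M,K\}$ | $\sqrt K$ | $1$ | $\sqrt{\log K}$ |
| $(tK+k+k_0)^{-1}$ | $\min\{M,\log^2K\}$ | $\log K$ | $1$ | $1$ |

## 2 Related Work

**Split Learning.** Li & Lyu (2025) prove upper and lower convergence bounds for sequential training. Their upper bounds use $\beta\eta MK\le1/6$. The convex SFL analysis of Han et al. (2024) assumes bounded stochastic gradients. For local SGD, Woodworth et al. (2020) bound the loss of an averaged iterate with a drift term of order $\beta\rho^2$. Smoothness turns this term into $\beta^2\rho^2$ in the squared gradient. Our SFL bound is linear in $\rho$, holds at every round, and involves no distance to a minimizer.

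**Stability and Generalization.** Hardt et al. (2016) analyze the stability of SGD on Lipschitz losses, and Lei & Ying (2020) remove that assumption using on-average model stability. The closest works to ours are [SL] and Liang et al. (2026). The latter bounds gradients by risks along the trajectory, under $\beta\eta K\lesssim1$ for SFL and $\beta\eta MK\lesssim1$ for SSL. We allow any $K$.

**Last-Iterate Gradients.** Schliserman & Koren (2026) bound the last stochastic gradient of SGD, with a factor $\log^2t$, under a noise assumption weaker than ours. Their setting has no local training or model averaging.

Our proofs borrow three ideas:

- Lemma A.1 is the smoothing estimate for convex gradient flows (Brezis, 1973; Ambrosio et al., 2008), proved with a potential of the type in Taylor & Bach (2019).
- The exchange of two clients in Appendix B.1 follows couplings for sampling without replacement (Nagaraj et al., 2019; Sherman et al., 2021).
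- Inequality (7) is a binomial form of Chernoff's lemma for nonexpansive maps (see Brezis, 1973).

## 3 Preliminaries

### 3.1 Problem Setup

Each of $M\ge2$ clients holds $N$ samples, and

$$R_{S_m}(\omega)=\frac1N\sum_{i=1}^Nf(\omega;Z_{im}),\qquad R_S=\frac1M\sum_{m=1}^MR_{S_m}.$$

The dataset and the initial model $\omega^{(0)}\in\mathbb R^d$ are fixed. Expectations are over the algorithm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 3.2 Algorithm

In round $t\ge0$, a client's *turn* consists of $K$ steps $\omega\leftarrow\omega-\eta^{(t,k)}\nabla f(\omega;Z)$, for $k=0,\dots,K-1$. Each $Z$ is drawn independently and uniformly from that client's samples. Backpropagation across the cut gives the full gradient, so the cut layer does not affect either protocol below.

**SSL.** A fresh uniform permutation $\pi$ is drawn in each round. Clients $\pi_1,\dots,\pi_{\tilde M}$ take consecutive turns, starting at $\omega^{(t)}$ and ending at $\omega^{(t+1)}$.

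**SFL.** A fresh uniform set $\mathcal M_t$ of $\tilde M=qM\ge1$ clients is drawn in each round. Each takes a turn from $\omega^{(t)}$, ending at $x_m^t$. As in Section 3.2.2 of [SL], both sides of the cut are aggregated by

$$\omega^{(t+1)}=(1-q)\,\omega^{(t)}+\frac1M\sum_{m\in\mathcal M_t}x_m^t.$$

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 4.1.** Each $f(\cdot;z)$ is convex and $\beta$-smooth, and $0<\eta^{(t,k)}\le1/\beta$.

**Assumption 4.2.** For all $m$ and $\omega$, $\frac1N\sum_i\|\nabla f(\omega;Z_{im})-\nabla R_{S_m}(\omega)\|^2\le\sigma^2$.

**Assumption 4.3.** For all $\omega$, $\frac1M\sum_m\|\nabla R_{S_m}(\omega)-\nabla R_S(\omega)\|^2\le\zeta^2$.

These are the convex assumptions of [SL], except that [SL] permits steps up to $2/\beta$.

### 4.2 Gradient Growth

**Definition 4.1.** Fix $M,\tilde M,K,\beta,\sigma,\zeta$, the step sizes, and a positive $G\ge\max\{\sigma,\zeta\}$. For either protocol, let

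$$\mathbb A=\sup\ \sup_{t\ge0}\ \mathbb E\|\nabla R_S(\omega^{(t)})\|^2.$$

The outer supremum is over all $d$, $N$, losses, datasets and initial models that satisfy Assumptions 4.1–4.3 and $\|\nabla R_S(\omega^{(0)})\|\le G$.

A linear loss shows that $\mathbb A\ge G^2$. Thus $\mathbb A$ is, within a factor of three, the worst case of $A_\star$ when the gradient is measured in mean square. Using the step sums of [SL], define the *drift radius* $\rho$ by

$$S_t=\sum_k\eta^{(t,k)},\qquad H_t=\sum_k(\eta^{(t,k)})^2,\qquad \rho_t=\zeta S_t+\sigma\sqrt{H_t},\qquad \rho=\sup_t\rho_t.$$

Call a schedule *regular* if $S_{t'}\ge S_t/2$ whenever $1\le t\le t'\le2t$. Every schedule $c(tK+k+k_0)^{-\alpha}$ with $k_0>0$ and $0\le\alpha\le1$ is regular and non-increasing.

**Theorem 4.1** (SSL). *For every regular schedule and every $1\le\tilde M\le M$,*

$$\mathbb A_{\rm SSL}\asymp G^2+\min\{M\zeta^2,\beta^2\rho^2\}.$$

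*The lower bound and the upper bound $G^2+\beta^2\rho^2$ do not need regularity.*

*Proof.* See Appendices B.1 and B.2. ∎

**Theorem 4.2** (SFL with full participation). *For $q=1$ and every non-increasing schedule,*

$$\mathbb A_{\rm SFL}\asymp G^2+\beta G\rho.$$

*The upper bound does not need monotonicity.*

*Proof.* See Appendices B.3 and B.5. ∎

**Theorem 4.3** (SFL with partial participation). *For a constant step size $\eta$ and every $q=\tilde M/M$,*

$$\mathbb A_{\rm SFL}\asymp G^2+\beta G\rho+(1-q)\beta\eta KG^2.$$

*The lower bound is reached within $\lceil1/q\rceil$ rounds.*

*Proof.* See Appendices B.4 and B.5. ∎

**Corollary 4.1** (Local gradients). *Under the same conditions, each upper bound above also holds for the second moment of the stochastic gradient at every local step. For SFL this moment is averaged over the active clients.*

*Proof.* For SSL, see Appendix B.1. For SFL, apply Lemma A.3(ii) at $\omega^{(t)}$, use (2), and add the variance $\sigma^2$. ∎

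### 4.3 Discussion

*Remark 4.1 (SSL or SFL).* Take $q=1$ and a regular non-increasing schedule. If $\beta\rho\lesssim G$, both worst cases have order $G^2$. If $\beta\rho\gg G$, SSL has the smaller worst case when $M\zeta^2\ll\beta G\rho$, and SFL has the smaller one when $M\zeta^2\gg\beta G\rho$. For $\zeta\asymp G$ and constant steps, the crossover is at $M\asymp\beta\eta K$.

*Remark 4.2 (Participation).* Let $\sigma=\zeta=0$ and keep $\eta$ constant. With $q=1$, SFL is gradient descent and $\mathbb A=G^2$. For every $q\le1/2$, however small, $\mathbb A\asymp(1+\beta\eta K)G^2$. The cause is the weight left on the previous model.

*Remark 4.3 (The drift lemma).* Take the heterogeneous example of Appendix B.2 with $\sigma=0$ and $\tilde M\ge2$. In round $0$, the first gradient of the second client has squared norm at least $\zeta^2\min\{\beta^2S_0^2/4,M/9\}$. The first inequality of Lemma D.4 in [SL] would bound it by $25\zeta^2$. The proof of that lemma starts each client at $\omega^{(t)}$, which SSL does not do.

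*Remark 4.4 (Nonnegative losses).* The lower bounds also hold for nonnegative losses. Each example uses finitely many rounds and Lipschitz losses. Build it with $\beta/2$ in place of $\beta$, and let $B$ be a ball containing all possible iterates of those rounds. Then add $\frac\beta4\operatorname{dist}(\omega,B)^2$ and a large constant to every loss. The iterates, variance and heterogeneity are unchanged.

## 5 Conclusion

Under the assumptions and schedules above, the expected squared gradient in split learning is bounded independently of the number of rounds. Its worst case depends on the protocol and can be much larger than its initial value. Theorems 4.1–4.3 give the best possible a priori bounds on it, up to absolute factors.

**Limitation.** The lower bounds concern $A_\star$, not the generalization gap itself, and we neither use nor verify the stability theorems of [SL]. The upper bounds control $\sup_t\mathbb E$ rather than $\mathbb E\sup_t$, while the lower bounds apply to both. We do not treat non-convex losses, SFL-V2, or SFL with both partial participation and decaying steps.

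# Appendix

## A Notation and Technical Lemmas

Write $F=R_S$, $F_m=R_{S_m}$ and $e_m=\nabla F_m-\nabla F$. Let $\operatorname{avg}_m$ denote the mean over all clients, and let $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The fields $e_m$ sum to zero, are $2\beta$-Lipschitz, and satisfy $\|e_m\|\le\sqrt M\zeta$. The letter $C$ denotes absolute constants. Over finitely many rounds the iterates take finitely many values, so all moments are finite.

Every convex $\beta$-smooth function satisfies the standard inequality

$$F(a)\ge F(b)+\langle\nabla F(b),a-b\rangle+\tfrac1{2\beta}\|\nabla F(a)-\nabla F(b)\|^2.\tag{1}$$

It implies cocoercivity, $\langle\nabla F(a)-\nabla F(b),a-b\rangle\ge\|\nabla F(a)-\nabla F(b)\|^2/\beta$. Hence a gradient step of size at most $1/\beta$ is nonexpansive. Applying this to a point and its image shows that the step does not increase the gradient norm.

A *descent map of length $u$* is a composition of such steps on $F$ whose sizes sum to $u$. For $\ell>0$, define

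$$\Psi_\ell(x)=\min_p\left\{\|\nabla F(p)\|^2+\|x-p\|^2/\ell^2\right\}.$$

This is non-increasing in $\ell$. Taking $p=x$ gives the first inequality below, and smoothness gives the second:

$$\Psi_\ell(x)\le\|\nabla F(x)\|^2\le2\Psi_{1/\beta}(x).\tag{2}$$

The next two lemmas hold for any convex $\beta$-smooth $F$.

**Lemma A.1** (Smoothing). *A descent map $\Phi$ of length $u>0$ satisfies*

$$\|\nabla F(\Phi x)\|^2\le\Psi_u(x),\qquad \|\nabla F(\Phi x)\|\le\frac{\|x-\Phi x\|}u\le\min\left\{\|\nabla F(x)\|,\sqrt{5\Psi_u(x)}\right\}.$$

*Proof.* Let $x_{k+1}=x_k-\eta_kg_k$, where $g_k=\nabla F(x_k)$, and let $u_k=\sum_{i<k}\eta_i$. By (1),

$$F(x_k)-F(x_{k+1})\ge\tfrac{\eta_k}2\left(\|g_k\|^2+\|g_{k+1}\|^2\right)\ge\eta_k\|g_{k+1}\|^2.$$

Convexity and the first of these inequalities give, for any $p$,

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-2\eta_k(F(x_{k+1})-F(p))-\eta_k^2\|g_{k+1}\|^2.$$

Therefore $\|x_k-p\|^2+2u_k(F(x_k)-F(p))+u_k^2\|g_k\|^2$ is non-increasing. By convexity its first two terms sum to at least $-u_k^2\|\nabla F(p)\|^2$, which proves the first claim. Taking $p=\Phi x$ gives $u\|\nabla F(\Phi x)\|\le\|x-\Phi x\|$. Finally, $\|x-\Phi x\|\le2\|x-p\|+u\|\nabla F(p)\|$ for every $p$, which gives both remaining bounds. ∎

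**Lemma A.2** (From tracking to gradients). *Let $x_0,\dots,x_n$ be random points, and fix $0=\tau_0<\dots<\tau_n$ and $w_i\ge0$. Suppose that for all $a<b$ a descent map $\Phi_{a,b}$ of length $\tau_b-\tau_a$ satisfies $\mathbb E\|x_b-\Phi_{a,b}x_a\|^2\le\sum_{a\le i<b}w_i$. Then*

$$\mathbb E\Psi_\ell(x_n)\le\mathbb E\Psi_{(\ell+\tau_n)/6}(x_0)+32\sum_{i<n}\frac{w_i}{(\ell+\tau_n-\tau_{i+1})^2}.$$

*If $w_i=\varepsilon(\tau_{i+1}-\tau_i)$ and $\tau_{i+1}-\tau_i\le\ell$ for all $i$, the last term is at most $64\varepsilon/\ell$.*

*Proof.* Set $b_0=n$ and $v_0=\ell$. While $\tau_{b_j}\ge2v_j$, let $b_{j+1}$ be the largest index for which $v_{j+1}:=\tau_{b_j}-\tau_{b_{j+1}}\ge2v_j$. The process stops at some $J$. Set $b_{J+1}=0$.

We have $\ell+\tau_n-\tau_{b_j}=v_0+\dots+v_j\le2v_j$. It follows that $\ell+\tau_n-\tau_{i+1}\le4v_j$ for $b_{j+1}\le i<b_j$, and that $\ell+\tau_n\le4v_J$.

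Let $D_j=\|x_{b_j}-\Phi_{b_{j+1},b_j}x_{b_{j+1}}\|^2$, with $\Phi_{0,0}$ the identity. For $j<J$, use $\Phi_{b_{j+1},b_j}x_{b_{j+1}}$ as the comparison point in $\Psi$. Lemma A.1 gives

$$\Psi_{v_j}(x_{b_j})\le\Psi_{v_{j+1}}(x_{b_{j+1}})+D_j/v_j^2.$$

For $j=J$ and any $p$, the comparison point $\Phi_{0,b_J}p$ gives

$$\Psi_{v_J}(x_{b_J})\le\|\nabla F(p)\|^2+2\|x_0-p\|^2/v_J^2+2D_J/v_J^2.$$

Minimize over $p$, add these inequalities and take expectations. For the last claim, put $L_i=\ell+\tau_n-\tau_i$. Then $L_i\le2L_{i+1}$, so $w_i/L_{i+1}^2\le2\varepsilon(1/L_{i+1}-1/L_i)$, which telescopes. ∎

**Lemma A.3** (One turn). *Start client $m$ at a fixed point $x$ in round $t$. Let $x_{m,k}$ be its iterate after $k$ steps of total size $u$. Let $\Phi_k$ be the descent map with the same steps.*

*(i) $\left(\operatorname{avg}_m\mathbb E\|x_{m,k}-\Phi_kx\|^2\right)^{1/2}\le\min\{\rho_t,2Gu\}$.*

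*(ii) $\operatorname{avg}_m\mathbb E\|\nabla F_m(x_{m,k})\|^2\lesssim\Psi_{u+1/\beta}(x)+\sigma^2+\zeta^2$. For each individual $m$, the same holds with $M\zeta^2$ in place of $\zeta^2$.*

*Proof.* (i) Put $d_k=\|x_{m,k}-\Phi_kx\|_{L^2}$. A step on $F_m$ is nonexpansive and the sampling noise is centered, so

$$d_{k+1}^2\le\left(d_k+\eta_k\|e_m(\Phi_kx)\|\right)^2+\eta_k^2\sigma^2.$$

By induction, $d_k\le\sum_{i<k}\eta_i\|e_m(\Phi_ix)\|+\sigma(\sum_{i<k}\eta_i^2)^{1/2}$. Apply Minkowski's inequality over $m$.

(ii) Compare the client with exact descent on $F_m$, started at any of its iterates. Each step adds at most $\eta_i^2\sigma^2\le\eta_i\sigma^2/\beta$ to the expected squared distance. Lemma A.2 and (2), applied to $F_m$ with $\ell=1/\beta$, give for every $p$

$$\mathbb E\|\nabla F_m(x_{m,k})\|^2\lesssim\|\nabla F(p)+e_m(p)\|^2+\frac{\|x-p\|^2}{(u+1/\beta)^2}+\sigma^2.$$

Choose a minimizer $p$ in $\Psi_{u+1/\beta}(x)$. It does not depend on $m$. ∎

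## B Proofs of Theorems

### B.1 Upper Bound for SSL

The current client is correlated with the current model, so Assumption 4.3 does not apply to it directly. We first remove this correlation.

**Drift during a turn.** Fix a round $t$. Let $x_{j,k}$ be the iterate after $k$ steps of turn $j$, and put $r_j=\max_k\|x_{j,k}-\Phi_kx_{j,0}\|_{L^2}$. Let $J=\lceil M/2\rceil$. For $j\le J$, client $\pi_j$ is uniform over at least $M/2$ clients given the past. Lemma A.3(i) gives $r_j\le\sqrt2\rho_t$.

For $j>J$, draw $j'$ independently and uniformly from $\{1,\dots,J\}$. Let $\tilde\pi$ be $\pi$ with positions $j$ and $j'$ exchanged. Run a second copy $\tilde x$ of the round with $\tilde\pi$ and the same sample indices.

Given $j'$, each run has the law of the algorithm. The runs agree until turn $j'$, and after it they are within $2\sqrt2\rho_t$ in $L^2$. By nonexpansiveness this remains true at the start of turn $j$.

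The permutation $\tilde\pi$ is independent of $j'$. Thus $\pi_j=\tilde\pi_{j'}$ is uniform over $J$ clients given $\tilde\pi$ and the sample indices. If this client took its turn from $\tilde x_{j,0}$, it would stay within $\sqrt2\rho_t$ of $\Phi_k\tilde x_{j,0}$ in $L^2$. Both its steps and $\Phi_k$ are nonexpansive, so $r_j\le5\sqrt2\rho_t$.

**Decoupling.** Consider a step of turn $j$, with client $m=\pi_j$ and iterate $x$. Let $y$ be the current point of exact descent on $F$, started at a fixed earlier step of the run and using the same step sizes.

Repeat the exchange with $j'$ uniform on $\{1,\dots,M\}$. Now $m$ is uniform and independent of the entire second run. The runs use different clients in at most two turns. Comparing each such turn with $\Phi_k$ shows that it adds at most $10\sqrt2\rho_t$ to their $L^2$ distance. Hence each $v\in\{x,y\}$ has a counterpart $\tilde v$, independent of $m$, with $\|v-\tilde v\|_{L^2}\lesssim\rho_t$.

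Put $U_m=F_m-F$. Then $\mathbb EU_m(\tilde v)=0$ and $\mathbb E\|e_m(\tilde v)\|^2\le\zeta^2$. Using either the smoothness or the Lipschitz constant of $U_m$, we get

$$|\mathbb EU_m(v)|\lesssim\min\{\zeta\rho_t+\beta\rho_t^2,\sqrt M\zeta\rho_t\},\qquad\mathbb E\|e_m(v)\|^2\lesssim\min\{\zeta^2+\beta^2\rho_t^2,M\zeta^2\}.\tag{3}$$

**One-step tracking.** Put $h=\nabla F_m(x)-\nabla F(y)$. Adding (1) for $F_m$ and for $F$ gives

$$\langle h,x-y\rangle\ge U_m(x)-U_m(y)+\frac1{2\beta}\sum_{v\in\{x,y\}}\|h-e_m(v)\|^2.$$

Also $\|h\|^2\le\sum_v(\|h-e_m(v)\|^2+\|e_m(v)\|^2)$. A step of size $\eta\le1/\beta$ therefore increases $\mathbb E\|x-y\|^2$ by at most

$$2\eta\,\mathbb E[U_m(y)-U_m(x)]+\eta^2\left(\mathbb E\|e_m(x)\|^2+\mathbb E\|e_m(y)\|^2+\sigma^2\right).\tag{4}$$

**The bound $G^2+\beta^2\rho^2$.** By the first estimates in each minimum of (3), expression (4) is at most $C\eta(G^2+\beta^2\rho^2)/\beta$. Apply Lemma A.2 to the individual steps with $\ell=1/\beta$. By (2), every iterate satisfies $\mathbb E\|\nabla F(x)\|^2\lesssim G^2+\beta^2\rho^2$. By (3) and Assumption 4.2, so does its stochastic gradient.

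**The bound $G^2+M\zeta^2$.** Put $\nu^2=\sigma^2+M\zeta^2$. By the second estimates, (4) sums to at most $C\nu^2S_t^2$ over a turn.

Consider consecutive turns of total step sizes $s_1,\dots,s_n$. Let $x_{\rm in}$ be the start of the first turn and $x$ the start of the last. Apply Lemma A.2 to the turn boundaries with $\ell=s_n$:

$$\mathbb E\Psi_{s_n}(x)\le\mathbb E\|\nabla F(x_{\rm in})\|^2+C\nu^2\sum_{i<n}\frac{s_i^2}{(s_{i+1}+\dots+s_n)^2}.$$

Suppose the sum is at most an absolute constant. Then Lemma A.3(ii) and $\|e_m\|\le\nu$ bound $\mathbb E\|\nabla F\|^2$ at the end of turn $n$ by $C(\mathbb E\|\nabla F(x_{\rm in})\|^2+\nu^2)$.

Within round $0$ all $s_i$ are equal, so this applies with $x_{\rm in}=\omega^{(0)}$. For later rounds take $x_{\rm in}=\omega^{(1)}$. Regularity gives $s_{i'}\ge s_i/2$ for $i\le i'\le2i$. The $i$th summand is then at most $4/\min\{i,n-i\}^2$, so the sum is again bounded.

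Thus $\mathbb E\|\nabla F\|^2\lesssim G^2+M\zeta^2$ at every turn boundary. Lemma A.3(ii) extends the bound to the stochastic gradients within each turn. ∎

### B.2 Lower Bound for SSL

Assume $\zeta>0$, since otherwise $\mathbb A\ge G^2$ suffices. Work in $\mathbb R^M$, start at $0$, and put $\lambda=\sqrt M\zeta/3$. Let $\varphi$ be the convex $\beta$-smooth Huber function with

$$\nabla\varphi(x)=\alpha(x)x,\qquad\alpha(x)=\min\{\beta,\lambda/\|x\|\}.$$

Write $x_{-m}$ for $x$ with coordinate $m$ set to zero. Samples of client $m$ are pairs $(m,z)$, with loss

$$f(x;(m,z))=\varphi(x_{-m})-zx_m.$$

In the *heterogeneous example*, $z=\zeta/2$. In the *noisy example*, each client has the two samples $z=\pm\sigma$.

**The assumptions hold.** We have $\alpha(x)\le\alpha(x_{-m})$ and $\alpha(x_{-m})\|x_{-m}\|\le\alpha(x)\|x\|$. Hence

$$\|\nabla\varphi(x_{-m})-\nabla\varphi(x)\|^2\le\alpha(x)^2\left[x_m^2+(\|x\|-\|x_{-m}\|)^2\right]\le2\alpha(x)^2x_m^2.$$

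The sum over $m$ is at most $2\lambda^2$. The root mean square heterogeneity is therefore at most $\sqrt{2/M}\,\lambda+\zeta/2\le\zeta$. The variance is at most $\sigma^2$, and $\|\nabla F(0)\|\le\zeta/2$.

**The gradient is large.** Since

$$\left\langle\operatorname{avg}_m\nabla\varphi(x_{-m}),x\right\rangle\ge\alpha(x)(1-1/M)\|x\|^2,$$

we have $\|\nabla F(x)\|\ge\frac12\min\{\beta\|x\|,\lambda\}-\zeta/2$.

Let $m$ be the last client of round $t$. Its turn adds exactly $\sum_k\eta^{(t,k)}z_k$ to $x_m$.

- In the heterogeneous example all coordinates stay nonnegative, so $\|\omega^{(t+1)}\|\ge\zeta S_t/2$.
- In the noisy example the increment is an independent Rademacher sum. By the Paley–Zygmund inequality it has magnitude at least $\sigma\sqrt{H_t}/2$ with probability at least $3/16$. By symmetry, $\|\omega^{(t+1)}\|\ge\sigma\sqrt{H_t}/2$ with probability at least $3/32$.

Take the better example and the supremum over $t$. Together with $\mathbb A\ge G^2\ge\zeta^2$, this proves the lower bound. ∎

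### B.3 Upper Bound for SFL with Full Participation

At a given local step, let $x_m$ be the client iterates and $\bar x$ their mean. Aggregation does not change $\bar x$. Let $y$ follow exact descent from an earlier value of $\bar x$. Put

$$\Delta_m=\nabla F_m(x_m)-\nabla F_m(y),\qquad h=\operatorname{avg}_m\Delta_m.$$

Cocoercivity and $\operatorname{avg}_m(x_m-\bar x)=0$ give

$$\langle h,\bar x-y\rangle\ge\|h\|^2/\beta-\operatorname{avg}_m\langle\nabla F_m(x_m)-e_m(y),x_m-\bar x\rangle.$$

Define $L^2=\mathbb E\operatorname{avg}_m\|\nabla F_m(x_m)\|^2$ and $V^2=\mathbb E\operatorname{avg}_m\|x_m-\bar x\|^2$. The step increases $\mathbb E\|\bar x-y\|^2$ by at most $2\eta(L+\zeta)V+\eta^2\sigma^2$.

Fix a horizon $T$, and let $\varepsilon$ be the largest value of $(L+\zeta)V$ in the first $T$ rounds. Lemma A.2 gives

$$\mathbb E\Psi_\ell(\omega^{(t)})\lesssim G^2+\varepsilon/\ell\qquad(t\le T,\ \ell\ge1/\beta).$$

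At the start of a round $V=0$. After local steps of total size $u>0$, Lemma A.3 gives $V\le\min\{\rho,2Gu\}$ and $L\lesssim G+\sqrt{\varepsilon/u}$. In particular $V^2\le2G\rho u$, so

$$\varepsilon\lesssim G\rho+\sqrt{G\rho\,\varepsilon}.$$

Thus $\varepsilon\lesssim G\rho$, independently of $T$. Take $\ell=1/\beta$ and use (2). ∎

### B.4 Upper Bound for SFL with Partial Participation

Put $s=K\eta$, so that $\rho\le2Gs$. Let $\Phi$ be the $K$-step descent map, and define

$$\Lambda x=(1-q)x+q\Phi x,\qquad d(x)=(x-\Phi x)/s.$$

We let every client compute $x_m^t$ and draw $\mathcal M_t$ afterwards. This does not change the law of the models.

**Tracking $\Lambda$.** Let $y$ be determined before round $t$, and put $\delta_m=x_{m,k}-\Phi_ky$. By cocoercivity, one step increases $\mathbb E\|\delta_m\|^2$ by at most

$$\mathbb E\left[-2\eta\langle\delta_m,e_m(\Phi_ky)\rangle+2\eta^2\|e_m(\Phi_ky)\|^2\right]+\eta^2\sigma^2.$$

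The $e_m$ sum to zero, so in the mean over $m$ we may replace $\delta_m$ by $x_{m,k}-\Phi_k\omega^{(t)}$. By Lemma A.3(i), the mean increase over a round is at most $2s\zeta\rho+K\eta^2(2\zeta^2+\sigma^2)\le4\rho^2$.

Convexity of the squared norm now gives $\mathbb E\|\omega^{(t+1)}-\Lambda y\|^2\le\mathbb E\|\omega^{(t)}-y\|^2+4q\rho^2$. Therefore

$$\|\omega^{(t+n)}-\Lambda^n\omega^{(t)}\|_{L^2}\le4Gs\sqrt{nq}.\tag{5}$$

**Comparing $\Lambda$ with $\Phi$.** Expanding $\|\Phi x-\Phi\Lambda x\|^2\le\|x-\Lambda x\|^2$ gives

$$\|d(x)\|^2-\|d(\Lambda x)\|^2\ge\frac{1-q}q\,\|d(x)-d(\Lambda x)\|^2.\tag{6}$$

If $B_n$ is binomial with parameters $n,q$, then

$$\|\Lambda^nx-\Phi^kx\|\le s\|d(x)\|\,\mathbb E|B_n-k|.\tag{7}$$

For $n=0$ this follows from nonexpansiveness, and for $k=0$ from (6). Otherwise the left side $D_{n,k}$ satisfies $D_{n,k}\le(1-q)D_{n-1,k}+qD_{n-1,k-1}$, and induction applies.

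For $k\ge2$ we always choose $n=\lfloor k/q\rfloor$. Then $k/2\le nq\le k$ and $k-nq\le\min\{1,k(1-q)\}$. Hence $\mathbb E|B_n-k|\le\sqrt{2k(1-q)}$.

**Bounding the displacement.** Fix $T\ge1$ and put

$$a=\max_{t\le T}\|d(\omega^{(t)})\|_{L^2},\qquad P(\ell)=\max_{t\le T}\mathbb E\Psi_\ell(\omega^{(t)}).$$

We claim that $a\lesssim G$. Let $k\ge2$ be a power of two. To bound $\Psi_{ks/2}(\omega^{(t)})$, choose the comparison point as follows.

- If $t\ge n$, take $p=\Phi^k\omega^{(t-n)}$. Lemma A.1 gives $\mathbb E\|\nabla F(p)\|^2\le P(ks)$.
- If $t<n$, take $p=\Phi\Lambda^t\omega^{(0)}$. Lemma A.1 and (6) give $\|\nabla F(p)\|\le\|d(\Lambda^t\omega^{(0)})\|\le G$.

In both cases, (5) and (7) give $\mathbb E\|\omega^{(t)}-p\|^2\lesssim ks^2(G^2+(1-q)a^2)$. Hence

$$P(ks/2)\le\max\{G^2,P(ks)\}+C\left(G^2+(1-q)a^2\right)/k.$$

When $k>T$ only the second case occurs, and the maximum may be replaced by $G^2$. Summing over scales gives

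$$P(ks)\lesssim G^2+(1-q)a^2/k\qquad(k=1,2,4,\dots).\tag{8}$$

Lemma A.1 gives $a^2\le5P(s)$. So (8) proves the claim when $1-q\le c_0$, for a small absolute constant $c_0>0$.

Suppose $1-q>c_0$. Let $t$ attain the maximum $a$, and let $k$ be a large absolute power of two, fixed below. The map $d$ is $(2/s)$-Lipschitz. If $t<n$, then (5) and (6) give $a\le G+8\sqrt kG$, as required.

Otherwise put $x=\omega^{(t-n)}$ and $d_i=d(\Lambda^ix)$. By (5) and (6),

$$a-8\sqrt kG\le\|d_n\|_{L^2}\le\|d_0\|_{L^2}\le a.$$

Sum (6) and use Cauchy–Schwarz. For every $i<n$,

$$\mathbb E\|d_i-d_n\|^2\le\frac k{c_0}\,\mathbb E\left[\|d_0\|^2-\|d_n\|^2\right]\lesssim k^{3/2}aG.$$

The mean of $d_0,\dots,d_{n-1}$ is $(x-\Lambda^nx)/(nqs)$. By (7), Lemma A.1 and (8), its $L^2$ norm is at most $C(G+a/\sqrt k)$. Therefore

$$a\le Ca/\sqrt k+C\sqrt k\,G+Ck^{3/4}\sqrt{aG}.$$

Fix $k$ so that $C/\sqrt k\le1/2$. This proves $a\lesssim G$. By (8) and Lemma A.3(ii), we also obtain

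$$\mathbb E\operatorname{avg}_m\|\nabla F_m(x_m^t)\|^2\lesssim G^2\qquad(t<T).\tag{9}$$

**Aggregation over all past rounds.** Let $I_m^t$ be the indicator of $m\in\mathcal M_t$. The model $\omega=\omega^{(T)}$ is a convex combination $\sum_i\lambda_ix_i$ of

- the initial model, with weight $(1-q)^T$, and
- the endpoints $x_m^t$, with weights $(1-q)^{T-1-t}I_m^t/M$, where $0^0=1$.

Associate $(F_i,e_i)=(F_m,e_m)$ with an endpoint of client $m$, and $(F,0)$ with the initial model. Cocoercivity and $\sum_i\lambda_i(x_i-\omega)=0$ give

$$Q:=\sum_i\lambda_i\|\nabla F_i(x_i)-\nabla F_i(\omega)\|^2\le\beta\sum_i\lambda_i\left(\|\nabla F_i(x_i)\|+\|e_i(\omega)\|\right)\|x_i-\omega\|.\tag{10}$$

The triangle inequality gives

$$\|\nabla F(\omega)\|\le\sqrt Q+\sum_i\lambda_i\|\nabla F_i(x_i)\|+\sum_i\lambda_i\|e_i(\omega)\|.\tag{11}$$

Put $r=\rho+(1-q)Gs$. We split the distances as $\|x_m^t-\omega\|\le b_m^t+c_t+\sum_{t<j<T}h_j$, where

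$$b_m^t=\|x_m^t-\Lambda\omega^{(t)}\|,\qquad c_t=\|\Lambda\omega^{(t)}-\omega^{(t+1)}\|,\qquad h_j=\|\omega^{(j+1)}-\omega^{(j)}\|.$$

Lemma A.3(i) and $a\lesssim G$ give

$$\mathbb E\operatorname{avg}_m(b_m^t)^2\lesssim r^2,\qquad\|c_t\|_{L^2}\le q\rho,\qquad\|h_j\|_{L^2}\lesssim qGs.$$

The endpoints of round $t$ are independent of $\mathcal M_t$. By (9) and Cauchy–Schwarz,

$$\mathbb E\sum_i\lambda_i\|\nabla F_i(x_i)\|\|x_i-\omega\|\lesssim G\sum_{j\ge0}q(1-q)^j(r+jqGs)+(1-q)^TTqG^2s\lesssim Gr.$$

**The heterogeneity term.** The vectors $e_m(\omega)$ depend on past participation, so we bound this term uniformly over their possible values. For a nonnegative array $v_m^t$ determined before $\mathcal M_t$ is drawn, define

$$Z_j[v]=\Big(\operatorname{avg}_m\Big[\sum_{t<j}(1-q)^{j-1-t}I_m^tv_m^t\Big]^2\Big)^{1/2}.$$

If $\mathbb E\operatorname{avg}_m(v_m^t)^2\le\bar v^2$ for all $t<j$, then $\|Z_j[v]\|_{L^2}\le2\bar v$. To see this, write $I_m^t=q+(I_m^t-q)$. The first part contributes at most $\bar v$ by Minkowski's inequality. The second is a sum of martingale differences, with mean square at most $\sum_{i\ge0}q(1-q)^{2i}\bar v^2\le\bar v^2$.

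Cauchy–Schwarz over $m$ now gives $\sum_i\lambda_i\|e_i(\omega)\|\le\zeta Z_T[1]$ and

$$\sum_i\lambda_i\|e_i(\omega)\|\|x_i-\omega\|\le\zeta\Big(Z_T[b]+\sum_{t<T}(1-q)^{T-1-t}c_tZ_{t+1}[1]+\sum_{j<T}(1-q)^{T-j}h_jZ_j[1]\Big).$$

The expectation of the right side is at most $C\zeta(r+\rho+(1-q)Gs)\lesssim Gr$. By (10), $\mathbb EQ\lesssim\beta Gr$. The last two terms of (11) have $L^2$ norm at most $CG$, by (9) and the bound on $Z_T[1]$. Hence $\mathbb E\|\nabla F(\omega)\|^2\lesssim G^2+\beta Gr$. ∎

### B.5 Lower Bounds for SFL

**Turning a Jensen gap into a gradient.** Let $\psi(w)$ be convex and $(G/4)$-Lipschitz, and let $\Gamma\ge G$. Add a scalar coordinate $y$. Let $\varphi$ be the Moreau envelope of $\chi(w,y)=\max\{\psi(w),\Gamma y\}$:

$$\varphi(v)=\min_{v'}\left\{\chi(v')+\tfrac\beta2\|v-v'\|^2\right\}.$$

It is convex and $\beta$-smooth, and $\nabla\varphi(v)\in\partial\chi(v')$ for $v'=v-\nabla\varphi(v)/\beta$. We use the losses

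$$f(w,y;z)=\varphi(w,y)-\tfrac G4y-\langle z,w\rangle,\qquad\|z\|\le G/2.$$

Their variance and heterogeneity are those of the vectors $z$.

Put $D(w,y)=\Gamma y-\psi(w)$ and $b=\Gamma^2/\beta$. We can write

$$\nabla\varphi(v)=((1-\theta)\xi,\ \theta\Gamma),\qquad\theta\in[0,1],$$

where $\xi$ is a subgradient of $\psi$. Here $\theta=0$ if $D(v')<0$, and $\theta=1$ if $D(v')>0$. Since $|D(v')-D(v)|\le b$, we have $\theta=0$ when $D(v)<-b$ and $\theta=1$ when $D(v)>b$.

Choose the initial $y$ so that $D=-2b$. The initial gradient then has norm at most $G$. A local step changes $D$ by at least

$$\eta\left(\tfrac14\Gamma G-\theta\Gamma^2-\tfrac3{16}G^2\right)\ge-\theta b.$$

Thus local steps preserve $D\ge-2b$. Averaging preserves it too, since $D$ is concave.

Suppose an aggregate is a convex combination $\sum_i\lambda_i(w_i,y_i)$ of earlier iterates, with Jensen gap

$$\sum_i\lambda_i\psi(w_i)-\psi\Big(\sum_i\lambda_iw_i\Big)\ge4b.$$

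Then $D\ge2b$ at the aggregate, so $\|\nabla F\|\ge\Gamma-G/4\ge3\Gamma/4$ there.

It therefore suffices to produce, for every $\Gamma\ge G$, a gap of at least $J$ with probability at least $1/2$, where $J$ does not depend on $\Gamma$. Choosing $\Gamma^2=\beta J/4$ gives $\mathbb A\gtrsim\beta J$. If this choice has $\Gamma<G$, the same conclusion follows from $\mathbb A\ge G^2$.

**A gap from idle clients.** Let the step size be constant and put $s=K\eta$. Take $w\in\mathbb R$, $\psi(w)=G|w|/4$ and $z=G/2$ for all samples. Start at $w=-Gs/8$.

Every turn increases $w$ by at least $Gs/4$. By induction, every endpoint has $w\ge Gs/8$. In $\omega^{(T)}$ the initial model has weight $\lambda=(1-q)^T$, so the gap is at least $\min\{\lambda,1-\lambda\}G^2s/16$.

If $q\ge1/2$, take $T=1$. Otherwise take the first $T$ with $\lambda\le1/2$, for which $\lambda\ge1/4$ and $T\le\lceil1/q\rceil$. In both cases we may take $J=(1-q)G^2s/64$. Hence

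$$\mathbb A\gtrsim(1-q)\beta\eta KG^2.\tag{12}$$

**A gap from drift.** Let $q\ge1/2$ and allow any schedule. We use round $0$ only. Take $w=(x,c)$ with $c$ a scalar, start at $x=0$, and set

$$\psi(x,c)=\tfrac G{16}\max\{0,\|x\|+c\},\qquad z=(z_x,G/4).$$

We use two choices of data.

- *Heterogeneity.* Client $m$ has $z_x=\zeta u_m/4$, where $u_1,\dots,u_M$ are unit vectors in the plane that sum to zero. Put $\rho_*=\zeta S_0/4$.
- *Noise.* Every client has the samples $z_x=\pm\sigma u_i/4$, where $u_1,\dots,u_{M^2K^2}$ are orthonormal. With probability at least $1/2$, all draws in the round use different indices $i$. We work on this event and put $\rho_*=\sigma\sqrt{H_0}/4$.

Choose the case with larger $\rho_*$. Then $\rho_0/8\le\rho_*\le GS_0/4$, and we may assume $\rho_*>0$.

By rotational symmetry, $\nabla_x\varphi$ points along $x$. Its norm $\mu$ is at most $\min\{G/16,\beta\|x\|\}$, and $0\le\partial_c\varphi\le G/16$. Both vanish where $\psi(w)=0$, since such a $w$ minimizes $\varphi(\cdot,y)$.

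In the two cases, the radius $r_k=\|x_k\|$ obeys, respectively,

$$r_{k+1}=r_k-\eta_k\mu_k+\eta_k\zeta/4,\qquad r_{k+1}=\sqrt{(r_k-\eta_k\mu_k)^2+\eta_k^2\sigma^2/16}.$$

All active clients therefore share one deterministic sequence $(r_k,c_k,y_k)$, which depends continuously on $c_0$. With all $\mu_k=0$, the recursions are monotone and $1$-Lipschitz and end at $\rho_*$. Hence $r_K\ge\rho_*-\sum_k\eta_k\mu_k$.

Each step increases $r_k+c_k$ by at least $\eta_kG/8$. So $r_K+c_K\ge\rho_*/2$ if $c_0=0$, while $r_K+c_K<0$ if $c_0$ is sufficiently negative. By continuity, choose $c_0$ such that

$$r_K+c_K=\rho_*/10.$$

The steps with $r_k+c_k>0$ have total size at most $0.8\rho_*/G$, and $\mu_k=0$ at all other steps. It follows that $r_K\ge0.95\rho_*$.

The aggregate has $c\le c_K$, because $c_k$ increases. Its $x$-part has norm at most $(1-q)r_K$ in the first case and $r_K/\sqrt M$ in the second. Both are at most $r_K/\sqrt2$. At the aggregate, therefore,

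$$\|x\|+c\le0.1\rho_*-\left(1-1/\sqrt2\right)0.95\rho_*<0.$$

So $\psi$ vanishes at the aggregate and equals $G\rho_*/160$ at every endpoint. The endpoints have total weight $q\ge1/2$, so we may take $J=G\rho_*/320$. Hence

$$\mathbb A\gtrsim\beta G\rho_0\qquad(q\ge1/2).\tag{13}$$

For a non-increasing schedule $\rho_0=\rho$, and (13) gives the lower bound of Theorem 4.2. For Theorem 4.3, combine (12) and (13) when $q\ge1/2$. When $q<1/2$, (12) suffices because $\rho\le2G\eta K$. ∎
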